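\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{0}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bP}{\boldsymbol{\Phi}}

\begin{document}

\title{Force Vector Control of Flexible Robot Manipulators with a Single
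Actuator: A Pseudo-Static Construction and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Force vector controllers for flexible manipulators, such as that of de Cos and
Acosta, require as many actuators as force components. In this paper we
determine how far that number can be lowered for pseudo-static point contact
with a flat elastic surface, under Coulomb friction below the jamming
threshold. A single actuator can set all three force components, provided that
pressing makes the tip slip and does not load it along a principal axis of the
tangential stiffness. In the linearised model, the forces reachable in
finitely many strokes form an explicit wedge of the friction cone, up to its
boundary. A press--retract--press strategy, which knows neither the stiffnesses
nor the friction coefficient, attains every interior force of the wedge at its
second trial. In the nonlinear model it converges geometrically if the
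reference and the first stroke are small. Without normal--tangential stiffness
coupling, the widest coaxial cone in the wedge has at most
$(\kappa-1)/(\kappa+1)$ times the slope of the friction cone, where $\kappa$ is
the condition number of the tangential stiffness, and this constant is sharp.
In the linearised spatial model, the least number of actuators is one for an
open set of forces, two for the whole friction cone and three for
asymptotically stable regulation.
\end{abstract}

\maketitle

\section{Introduction}

Flexible manipulators are attractive for contact tasks in which weight is
limited, such as inspection or the installation of sensors. These tasks
prescribe the tangential force as well as the normal one. Since each motor adds
weight, it is natural to ask how many motors a prescribed force vector needs.

De Cos and Acosta \cite{deCos23} proposed an adaptive controller for the whole
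force vector with unknown link and contact stiffnesses, extending the position
controller of \cite{deCos20} and the pseudo-static model of
\cite{Siciliano01}. One of their design conditions is $N\ge S_p$, where $N$
counts the actuators and $S_p$ the force components. This looks unavoidable,
because at equilibrium the force is a function of the $N$ actuated coordinates.
However, the force also depends on the rest point of the contact. Their model
keeps that point fixed, whereas on a surface with finite friction it moves
whenever the tip slips. We use this motion in place of the missing actuators.

Related effects have been studied in i) contact mechanics, where frictional
forces are known to depend on the loading path \cite{Mindlin53}, and where the
well-posedness of an elastically supported point contact is analysed in
\cite{Klarbring90,Cho99}; ii) grasping, through underactuated compliant hands
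\cite{Odhner13} and the analysis of passive reactions \cite{Haas18}; and iii)
motion generation, where slip is used to crawl \cite{Colombo21} or to regrasp
\cite{Shi19}. The closest model is the spring--sliding fingertip of Shi and
Lynch \cite{Shi19}, which has three controlled coordinates per finger and known
stiffness. We know of no earlier controller that sets three force components
with one actuator, nor of a description of the forces available to it.

The contributions are listed below. All of them concern pseudo-static motion
against a flat surface, with friction below the jamming threshold
(Assumption~\ref{as:1}).
\begin{itemize}
\item[C1.] A single-actuator strategy for the spatial force vector, which uses
no stiffness, friction or link parameters. Under two nondegeneracy conditions
it attains every force interior to an explicit wedge. It does so exactly in the
linearised model, and with geometric convergence in the nonlinear model for
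small forces and a small first stroke (Theorem~\ref{th:control}).
\item[C2.] Matching lower bounds in the linearised model. No finite sequence of
strokes leaves the wedge, and an open set of forces requires both conditions
and three strokes (Theorem~\ref{th:reach}). The aperture of the wedge is
bounded through the stiffness anisotropy, sharply when there is no
normal--tangential coupling (Corollary~\ref{co:aperture}).
\item[C3.] The exact actuator counts in the linearised model. The condition
$N\ge S_p$ is optimal for asymptotic stability, while $N=S_p-1$ is the least
number with which an arm can reach the whole friction cone
(Theorem~\ref{th:count}).
\end{itemize}
Only the force is regulated; the orientation and the exact location of the tip
are not prescribed.

Section~2 sets up the model. Section~3 contains the strategy, its convergence
and the lower bounds. Section~4 works out explicit arms, and Section~5
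concludes.

\medskip\noindent\textbf{Notation:} Vectors are bold, $\col(\cdot)$ stacks them
and $|\cdot|$ is the Euclidean norm. A Cartesian vector is split as
$\mathbf v=\col(\mathbf v_t,v_n)$, with the normal axis pointing into the
surface. The determinant of a list of vectors is that of the matrix with those
columns. The letter $L$ denotes positive constants that may change from line to
line.

\section{Background and framework}

Let us consider a manipulator with actuated coordinates $\bg\in\R^N$, flexible
deflections $\boldsymbol\delta\in\R^M$ and tip position $\vp\in\R^{S_p}$, where
$S_p\in\{2,3\}$. As in \cite{deCos23}, the force $\vf$ exerted on the surface
satisfies
\begin{equation}
K\boldsymbol\delta=-J_{p,\delta}^{\top}\vf+\mathbf g_\delta,\qquad
\vf=K_e(\vp-\vp_s). \label{eq:static}
\end{equation}
Here $K,K_e>0$ are the link and contact stiffnesses, $\mathbf g_\delta$ is the
gravity torque and $\vp_s$ is the rest point of the contact. The tip Jacobians
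$J_{p,\gamma}$, $J_{p,\delta}$ and the gravity torque are evaluated at the
deformed configuration.

Let the unloaded arm touch the surface at $\bg=\vz$, $\vp=\vz$, and let this
equilibrium be statically stable, i.e.
$H:=K-\partial\mathbf g_\delta/\partial\boldsymbol\delta>0$. Eliminating
$\boldsymbol\delta$ by the implicit function theorem gives the smooth relation
\begin{equation}
\vp_s=J\bg-Z^{-1}\vf+O(|\bg|^2+|\vf|^2), \label{eq:model}
\end{equation}
with the constant matrices
\[
J:=J_{p,\gamma}+J_{p,\delta}H^{-1}\frac{\partial\mathbf g_\delta}{\partial\bg},
\qquad
Z:=\big(K_e^{-1}+J_{p,\delta}H^{-1}J_{p,\delta}^{\top}\big)^{-1}
=:\begin{pmatrix}A&\vc\\ \vc^{\top}&z\end{pmatrix}.
\]
Thus $A>0$ is the tangential stiffness of arm and surface in series, and $\vc$
is the normal--tangential coupling. The \emph{nonlinear model} is
\eqref{eq:model} on a sufficiently small closed neighbourhood of the origin.
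The \emph{linearised model} drops the remainder and has no size restriction. It
is exact when all joints are prismatic.

\subsection{Force and slip modeling}

Write $\vp_s=\col(\vs,s_n)$, and let $\F:=\{\vf:|\vf_t|\le\mu f_n\}$ be the
friction cone, with $\mu>0$. Unilateral contact with Coulomb friction reads
\begin{equation}
\vf\in\F,\qquad s_n\le0,\qquad s_nf_n=0,\qquad
\vf_t^{\top}\dot\vs=\mu f_n|\dot\vs|. \label{eq:coulomb}
\end{equation}
For $\vf\ne\vz$, the last condition says that $\dot\vs=\nu\vf_t$ with
$\nu\ge0$, and that $\nu=0$ in $\inte\F$. Inside the cone we therefore recover
the contact model of \cite{deCos23}. Inputs and solutions are locally Lipschitz
in time, and differential relations hold almost everywhere.

A \emph{stroke} is a motion of $\bg$ in one direction along a segment. A force
is \emph{reachable} if it is produced by finitely many strokes starting from
$\bg=\vz$, $\vf=\vz$. The following assumption is in force throughout.

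\begin{ass}\label{as:1}
The normal row $J_n$ of $J$ is nonzero, and
\[
\chi:=\max_{|\vd|=1}\frac{\mu\,\vc^{\top}\vd}{\vd^{\top}A\vd}<1 .
\]
\end{ass}
The inequality excludes jamming (cf. \cite{Klarbring90,Cho99}). It holds for
every $\mu$ if $\vc=\vz$. Put $\vm:=A^{-1}\vc$. Testing the maximum with $\vd$
parallel to $\vm$ gives $\mu|\vm|\le\chi<1$.

\begin{lem}[Well-posedness]\label{le:wp}
In both models, as long as $\vf\neq\vz$, each input has exactly one solution
from each admissible state, and $|\dot\vs|\le L|\dot\bg|$.
\end{lem}
\begin{proof}
Invert \eqref{eq:model} with $s_n=0$ to write $\vf$ as a smooth function of
$(\bg,\vs)$, and let $x_1:=|\vf_t|-\mu f_n$. Where $x_1<0$, the point $\vs$ is
constant. Where $x_1=0$, the derivative of $x_1$ with respect to $\vs$ along
$\vd=\vf_t/|\vf_t|$ equals $-(\vd^{\top}A\vd-\mu\vc^{\top}\vd)$ in the
linearised model. Hence it is negative and bounded away from zero in both
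models. As $\dot x_1=0$ almost everywhere on $\{x_1=0\}$, the bound follows.

If $S_p=3$, complete $x_1$ to local coordinates $\mathbf x$ for $\vs$, smooth
in $\bg$, by a first integral of the vector field $\vf_t(\bg,\cdot)$. If
$S_p=2$, take $\mathbf x=x_1$. Then \eqref{eq:coulomb} becomes
\[
\dot{\mathbf x}=X(\bg,\mathbf x)\dot\bg-\lambda\mathbf e_1,\qquad
x_1\le0,\quad\lambda\ge0,\quad\lambda x_1=0,
\]
with $X$ smooth and $\mathbf e_1$ the first basis vector. The last three
conditions are equivalent to Skorokhod's formula \cite{Skorokhod61},
\[
\int_0^t\lambda=\max\Big\{0,\ \max_{t'\le t}
\Big(x_1(0)+\int_0^{t'}\mathbf e_1^{\top}X\dot\bg\Big)\Big\}.
\]
The running maximum is Lipschitz in the supremum norm, so Picard iteration
gives a unique local solution.
\end{proof}

\subsection{Single-actuator kinematics}

Let $N=1$, with $\gamma$ oriented so that $J_n>0$. We say that the arm
\emph{presses} when $\gamma$ increases and \emph{retracts} when it decreases.
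In the linearised model, a sticking tip changes its force along $\vb:=ZJ$.

The last row of $Z^{-1}$ is a positive multiple of $(-\vm^{\top},1)$. Hence
$\beta:=b_n-\vm^{\top}\vb_t>0$, and $(Z^{-1}\vf)_n\ge|\vf|/L$ on $\F$. The last
row of \eqref{eq:model} and \eqref{eq:coulomb} now show that $\vf\ne\vz$
exactly when $\gamma>0$, and that then $|\vf|+|\vs|\le L\gamma$. In particular,
every contact starts from $\gamma=0$, $\vs=\vz$.

During contact, $\bs:=\vs/\gamma$ is therefore bounded. We write
$\vf=\gamma\bP(\gamma,\bs)$, where $\bP$ is smooth also at $\gamma=0$ and
\[
\bP(0,\bs)=\vb-Z\col(\bs,0)=\col(\vb_t-A\bs,\ b_n-\vc^{\top}\bs).
\]
In the linearised model $\bP$ does not depend on $\gamma$. Let
\[
\tau:=\log\gamma,\qquad G:=|\bP_t|-\mu\Phi_n,\qquad
h:=\gamma\,\partial_\gamma G-\nabla G^{\top}\bs ,
\]
with the gradient taken in $\bs$. As in Lemma~\ref{le:wp},
$\nabla G^{\top}\bP_t<0$ on $\{G=0\}$. The motion satisfies $G\le0$ and
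\begin{equation}
\dot\bs=-\dot\tau\bs+\nu\bP_t,\qquad
\nu>0\ \Longrightarrow\ G=0\ \text{ and }\
\nu=\frac{\dot\tau\,h}{|\nabla G^{\top}\bP_t|}, \label{eq:sigma}
\end{equation}
where the value of $\nu$ follows from $\dot G=0$, as in \cite{Shi19}.

At $\gamma=0$ we have $\Phi_n=\beta+\vm^{\top}\bP_t$, and $G$ is convex in
$\bs$. Since $\mu|\vm|<1$, the set $E:=\{\bs:G(0,\bs)\le0\}$ is a solid
ellipse, or an interval if $S_p=2$. It contains the origin exactly when
$\vb\in\F$. Otherwise, the two tangents from the origin split $\partial E$ into
a \emph{near arc}, where $h>0$, and a \emph{far arc}, where $h<0$. In the
linearised model, then, sticking moves $\bs$ along a ray, pressing can cause
slip only on the near arc, and retracting only on the far arc.

Now let $S_p=3$, and let $a_1\le a_2$ be the eigenvalues of $A$. Our two
nondegeneracy conditions are
\begin{equation}
\vb\notin\F,\qquad \det(\vb_t,A\vb_t)\neq0. \label{eq:cond}
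\end{equation}
The first makes the tip slip. The second is the Kalman rank condition for the
slip equation $\dot\vs=\nu(\vb_t\gamma-A\vs)$. For $u>-a_1$ define
\[
\vw(u):=(A+uI)^{-1}\vb_t,\qquad
\phi(u):=G(0,\vw(u))=|u\,\vw(u)|-\mu\big(b_n-\vc^{\top}\vw(u)\big).
\]
Note that $\bP_t(0,\vw(u))=u\vw(u)$, so at these points slip does not turn
$\vs$.

\begin{lem}\label{le:roots}
If $\vb\notin\F$, then $\phi$ has exactly one positive zero $u_+$, and
$\phi'(u_+)>0$. Under \eqref{eq:cond} it also has a largest negative zero
$u_-$, and $\phi<0$ on $(u_-,u_+)$. The point $\vw_+:=\vw(u_+)$ lies on the
near arc, and $\vw_-:=\vw(u_-)$ lies on the far arc.
\end{lem}
\begin{proof}
We have $\phi(0)=-\mu\beta<0$ and $\phi(\infty)=|\vb_t|-\mu b_n>0$; in
particular $\vb_t\ne\vz$. For $2\times2$ matrices,
$A(A+uI)^{-1}=((\det A)I+uA)/\det(A+uI)$. So for $u>0$ and $\vd=\vw/|\vw|$,
\[
\phi'(u)=(A\vd-\mu\vc)^{\top}(A+uI)^{-1}\vw
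=|\vw|\,\frac{(1-\mu\vm^{\top}\vd)\det A
+u(\vd^{\top}A\vd-\mu\vc^{\top}\vd)}{\det(A+uI)}>0 .
\]
Under \eqref{eq:cond}, $\vb_t$ has a nonzero component along each eigenvector
of $A$. Thus $\vw(u)$ leaves the bounded set $E$ as $u\downarrow-a_1$, and
$u_-$ exists. Finally, $h=|\nabla G^{\top}\bP_t|/u_\pm$ at $\vw_\pm$.
\end{proof}

Assume \eqref{eq:cond}. Since $J_n\ne0$, every vector in $\R^3$ has a unique
representation $\gamma\vb-Z\col(\vs,0)$. We define the \emph{wedge}
\begin{equation}
\W:=\F\cap\big\{\gamma\vb-Z\col(\vs,0):\ \gamma\in\R,\
\vs\in\R_{\ge0}\vw_-+\R_{\ge0}\vw_+\big\}. \label{eq:wedge}
\end{equation}
It is the part of $\F$ between the two planes spanned by $\vb$ and
$\vf_\pm:=\bP(0,\vw_\pm)$.

The vector $\vw(u)$ is a positive multiple of
$\operatorname{adj}(A)\vb_t+u\vb_t$. Hence $\bs=r\vw(u)$, with $r>0$, defines
coordinates $(r,u)$ on an open sector. For $u$ in a neighbourhood of
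$[u_-,u_+]$, the corresponding ray meets $\inte E$. It therefore crosses $E$
transversally, along a chord $r_1(u)\le r\le r_2(u)$ with smooth ends. By
Lemma~\ref{le:roots},
\begin{equation}
r_1<1<r_2\ \text{ on }(u_-,u_+),\qquad r_1(u_+)=1,\qquad r_2(u_-)=1 .
\label{eq:chords}
\end{equation}
The interior of $\W$ consists of the forces $\gamma\bP(0,r\vw(u))$ with
$\gamma>0$, $u_-<u<u_+$ and $r_1<r<r_2$. Taking $u=0$, $r=1$ shows that it
contains every nonzero normal force.

In the linearised model $\bP_t=(1-r)\vb_t+ru\vw$, while
$\det(\vw,\vw')=\det(\vw,\vb_t)/\det(A+uI)\ne0$. Taking the determinant of
\eqref{eq:sigma} with $\vw$ gives the key equation
\begin{equation}
\dot u=\nu\,\det(A+uI)\,\frac{1-r}{r}. \label{eq:u}
\end{equation}

\section{Single-actuator control strategy}

The strategy repeats a three-stroke \emph{trial}. Its command is
$\bx=\col(\vy,\ell)\in\R^3$, where $\bar\vy:=\col(\vy,1)$ is a force direction
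and $e^{\ell}$ is a depth. Starting from $\gamma=0$:
\begin{itemize}
\item[T1.] Press until $\gamma=e^\ell$, and store the force $\vf^{*}$.
\item[T2.] Retract. When $|\vf_t|/f_n$ first returns to its value at $\vf^{*}$,
store $\hat\vb:=\vf^{*}-\vf$. Keep retracting until
$\det(\vf,\hat\vb,\bar\vy)=0$.
\item[T3.] Press until $(\vf\times\bar\vy)^{\top}(\hat\vb\times\bar\vy)=0$.
\end{itemize}
Let $\vf^k$ be the force at the end of trial $k=0,1,\dots$, and let
$\bz(\vf):=\col(\vf_t/f_n,\log f_n)$. Given a reference $\vf_r$, with slope
$\vy_r:=\vf_{r,t}/f_{r,n}$, the command is updated by the integral law
\begin{equation}
\bx^{k+1}=\bx^k+\bz(\vf_r)-\bz(\vf^k),\qquad \bx^0=\col(\vy_r,\ell^0).
\label{eq:law}
\end{equation}
Between trials the arm retracts to $\gamma=0$. Once the error is acceptable it
stops, and the force is held with the motor at rest.

\begin{rem}
The strategy uses only $\gamma$, the measured force and the direction of the
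normal. Correcting a command from trial to trial is the idea of iterative
learning control \cite{Arimoto84}. The three strokes are what give that
correction three independent directions in which to act.
\end{rem}

\subsection{Main convergence result}

Lemma~\ref{le:wp} does not apply at the vertex of the cone, so we first
determine the motion that starts there.

\begin{lem}[First press]\label{le:press}
Let $N=1$ and $\vb\notin\F$, and press from $\gamma=0$. In the linearised model
$\bs$ is constant. It equals $\vw_+$ if $S_p=3$, and the near end of $E$ if
$S_p=2$. In the nonlinear model with $S_p=3$ and \eqref{eq:cond}, there is a
smooth curve $\boldsymbol\omega$ with $\boldsymbol\omega(0)=\vw_+$ such that
$\bs=\boldsymbol\omega(\gamma)$ for small $\gamma$.
\end{lem}
\begin{proof}
By \eqref{eq:sigma}, $|\dot\bs|\le L|\dot\tau|$. We may thus use $\tau$ as
time. It ranges over a half-line unbounded below, and $\nu$ is bounded.

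[Linearised model]. Let $S_p=3$, let $\psi$ be the polar angle of $\bs$, and
let $\psi_+$ be that of $\vw_+$. Then $\psi'=\nu D/|\bs|^2$, where
$D:=\det(\bs,\bP_t)$. Slip occurs only on the near arc, which is parametrised
by $\psi$. Since $\bP_t$ points strictly into $E$, we have $D>0$ at the
tangency point of least angle and $D<0$ at the other one. At a zero of $D$ on
the near arc, $\bP_t=u\bs$ with $u=|\nabla G^{\top}\bP_t|/h>0$, which forces
$\bs=\vw_+$. So $D$ has the sign of $\psi_+-\psi$ on the closed near arc, and
$|\psi-\psi_+|$ does not increase.

Suppose that $\psi(\tau_0)\ne\psi_+$. Before $\tau_0$, the angle $\psi$ is then
monotone and bounded, and $|D|$ is bounded away from zero during slip. Hence
$\int_{-\infty}^{\tau_0}\nu<\infty$. But $(\log|\bs|)'\le-1+L\nu$, so $|\bs|$
is unbounded as $\tau\to-\infty$, which is impossible. Thus $\bs$ stays on the
chord through $\vw_+$; for $S_p=2$, take $E$ itself as the chord. Away from the
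near end of the chord there is no slip, and $\bs'=-\bs$ would again make $\bs$
unbounded in the past. So $\bs$ stays at the near end, and this is a solution.

[Nonlinear model]. Take any sequence $\tau_j\to-\infty$. Along a subsequence,
$\bs(\tau_j+\cdot)$ converges locally uniformly and $\nu(\tau_j+\cdot)$
converges weakly-$*$. The differential equation and the relations $G\le0$,
$\nu\ge0$, $\nu G=0$ pass to the limit. The limit solves the linearised
problem, so it is $\vw_+$. Therefore $\bs\to\vw_+$ as $\tau\to-\infty$.

It follows that $h\ge1/L$ for all sufficiently negative $\tau$. If $G<0$ at
such a time, then $G'=h$ at all earlier times, and $G$ would be unbounded. So
$G=0$ there, and $(\gamma,\bs)$ solves the smooth system
\[
\gamma'=\gamma,\qquad \bs'=-\bs+\frac{h}{|\nabla G^{\top}\bP_t|}\,\bP_t
\]
on the surface $\{G=0\}$. The equilibrium $(0,\vw_+)$ has the eigenvalue $1$.
Its other eigenvalue belongs to the invariant curve $\gamma=0$. By
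\eqref{eq:u} it equals $-\det(A+u_+I)\,r_1'(u_+)/u_+$. Differentiating
$G(0,r_1\vw)=0$ gives $r_1'(u_+)=\phi'(u_+)/h>0$, so this eigenvalue is
negative.

By the unstable manifold theorem \cite{Hartman}, the orbits that tend to a
hyperbolic saddle in backward time lie, near it, on a smooth curve tangent to
the unstable eigenvector. Here that curve is transversal to $\gamma=0$, so it
is a graph $\bs=\boldsymbol\omega(\gamma)$. It is a solution because $h>0$, and
by Lemma~\ref{le:wp} the motion stays on it.
\end{proof}

\begin{thm}[Force control]\label{th:control}
Let $N=1$ and $S_p=3$, and suppose that Assumption~\ref{as:1} and
\eqref{eq:cond} hold. Apply T1--T3 with the law \eqref{eq:law}.
\begin{itemize}
\item[(a)] In the linearised model, $\vf^1=\vf_r$ for every $\vf_r\in\inte\W$
and every $\ell^0$.
\item[(b)] In the nonlinear model, let $\mathcal Y$ be a compact set of slopes
$\vy$ with $\bar\vy\in\inte\W$. There is $\epsilon>0$ such that, if
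$\vy_r\in\mathcal Y$, $0<f_{r,n}\le\epsilon$ and $e^{\ell^0}\le\epsilon$, then
every trial terminates and
\[
|\bz(\vf^k)-\bz(\vf_r)|\le2^{-k},\qquad k\ge1 .
\]
\end{itemize}
\end{thm}
\begin{proof}
[Linearised model]. Consider a trial with $\bar\vy\in\inte\W$. Write
$\bar\vy=\gamma_y\vb-Z\col(\vs_y,0)$, where $\vs_y=\gamma_yr_y\vw(u_y)$,
$\gamma_y>0$, $u_-<u_y<u_+$ and $r_1(u_y)<r_y<r_2(u_y)$. By
Lemmas~\ref{le:wp} and~\ref{le:press}, it suffices to exhibit one solution.

Stroke T1 ends at $\bs=\vw_+$, where $|\vf_t|/f_n=\mu$. In T2 the tip first
sticks, and $r$ grows from $1$ to $r_2(u_+)>1$. The ratio $|\vf_t|/f_n$ is
below $\mu$ in between and returns to $\mu$ at the end. Hence $\hat\vb$ is a
positive multiple of $\vb$.

The tip then slips along the far arc, where $\dot\tau h>0$. By \eqref{eq:sigma}
and \eqref{eq:u},
\begin{equation}
\frac{du}{d\tau}=\frac{|h|\,\det(A+uI)}{|\nabla G^{\top}\bP_t|}\,
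\frac{r_2(u)-1}{r_2(u)} . \label{eq:far}
\end{equation}
By \eqref{eq:chords}, this is positive and bounded away from zero on
$[u_y,u_+]$. So $u$ decreases to $u_y$ while $\gamma$ is still positive.
Moreover,
\[
\det(\vf,\vb,\bar\vy)=-J_n\det Z\,\det(\vs,\vs_y),
\]
which vanishes only at $u=u_y$, and has a simple zero there. Thus T2 stops with
$\vs=\lambda\vs_y$, where $\lambda\gamma_y=\gamma\,r_2(u_y)/r_y>\gamma$.

In T3 the tip sticks, and $\vf=\lambda\bar\vy+(\gamma-\lambda\gamma_y)\vb$.
Neither $\vb$ nor $-\vb$ lies in $\F$, the latter because $\beta>0$. Hence
$\vb\times\bar\vy\ne\vz$, and the stopping function is a positive multiple of
$\gamma-\lambda\gamma_y$. It vanishes when $r$ has decreased from $r_2(u_y)$ to
$r_y$, before the near arc is met. At that moment $\vf=\lambda\bar\vy$.

The whole trial scales with $e^\ell$. Its outcome is therefore
\[
\bz(\vf)=\col(\vy,\ \ell+\Lambda(\vy))
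\]
for a smooth function $\Lambda$. The law \eqref{eq:law} gives
$\bx^1=\col(\vy_r,\log f_{r,n}-\Lambda(\vy_r))$, and (a) follows.

[Nonlinear model]. Choose $\rho>0$ such that $\bar\vy\in\inte\W$ on the closed
$\rho$-neighbourhood $\mathcal Y'$ of $\mathcal Y$. Put $\alpha=e^\ell$ and
rescale $\gamma=\alpha\bar\gamma$. In the variables $(\bar\gamma,\bs)$, the
stroke T2 starts at $(1,\boldsymbol\omega(\alpha))$. The equations and the
stopping rules depend on $\alpha$ only through
$\vf/\alpha=\bar\gamma\bP(\alpha\bar\gamma,\bs)$. They are smooth in $\alpha$,
and at $\alpha=0$ they are those of the linearised model.

At $\alpha=0$ the motion consists of the three phases found above: stick, slip
and stick. Both sticking phases leave $\{G=0\}$ transversally, the slipping
phase has $h<0$, and $\bar\gamma$ stays positive. Each phase ends at the first
zero of its stopping function after the phase begins, and that zero is simple.
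By smooth dependence, the implicit function theorem and compactness of
$\mathcal Y'$, the same phases occur for all small $\alpha$, and the final
value of $\vf/\alpha$ is smooth in $(\vy,\alpha)$. Consequently the outcome of
a trial is
\[
\bz(\vf)=\col(\vy,\ \ell+\Lambda(\vy))+\mathbf R(\bx),
\]
where $\mathbf R$ and its derivative in $\bx$ are $O(e^\ell)$, uniformly on
$\mathcal Y'$. The law \eqref{eq:law} becomes
\begin{equation}
\bx^{k+1}=\col\big(\vy_r,\ \log f_{r,n}-\Lambda(\vy^k)\big)-\mathbf R(\bx^k).
\label{eq:iter}
\end{equation}

Fix $q\ge1$ with $|\nabla\Lambda|\le q/4$ on $\mathcal Y'$, and set
$\epsilon_1:=\min\{\rho,1/(6q+6)\}$. Choose $\bar\ell$ such that trials
terminate, and $\mathbf R$ and its derivative have norm at most $\epsilon_1$,
whenever $\vy\in\mathcal Y'$ and $\ell\le\bar\ell$. Then choose $\epsilon$ with
$\log\epsilon+\max_{\mathcal Y'}|\Lambda|+\epsilon_1\le\bar\ell$. The convex
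set $\{|\vy-\vy_r|\le\rho,\ \ell\le\bar\ell\}$ contains $\bx^0$ and is
invariant under \eqref{eq:iter}.

In the norm $\|\bx\|:=q|\vy|+|\ell|\ge|\bx|$, the map \eqref{eq:iter} has
Lipschitz constant at most $1/4+(q+1)\epsilon_1<1/2$ on this set. Since
$|\vy^1-\vy^0|\le\epsilon_1$, we also have
\[
\|\bx^2-\bx^1\|\le q\epsilon_1/4+2(q+1)\epsilon_1<1/2 .
\]
Finally, $\bz(\vf_r)-\bz(\vf^k)=\bx^{k+1}-\bx^k$, which proves (b).
\end{proof}

\subsection{Lower bounds}

In the linearised model, knowing the parameters or adding strokes does not
enlarge the set of forces in Theorem~\ref{th:control}, except for points of its
boundary.

\begin{thm}[Reachable forces]\label{th:reach}
Let $N=1$ and $S_p=3$, under Assumption~\ref{as:1}. In the linearised model:
\begin{itemize}
\item[(a)] If either condition in \eqref{eq:cond} fails, all reachable forces
lie in a plane.
\item[(b)] Under \eqref{eq:cond}, the reachable set contains $\inte\W$ and is
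contained in $\W$. Every force in $\inte\W$ can be reached in three strokes,
and none in fewer.
\end{itemize}
In the nonlinear model:
\begin{itemize}
\item[(c)] Assume \eqref{eq:cond} and that $\phi$ changes sign at $u_-$, as it
always does if $\vc=\vz$. For every open cone
$\mathcal U\supset\W\setminus\{\vz\}$ there is $\epsilon>0$ such that all
nonzero forces reachable with $|\gamma|\le\epsilon$ lie in $\mathcal U$.
\end{itemize}
\end{thm}
\begin{proof}
Every period of contact begins with a press from $\gamma=0$, $\vs=\vz$, so it
is enough to study one such period.

(a) If $\vb\in\F$, then $\vz\in E$, and convexity gives $h\le0$ on
$\partial E$. So the first press causes no slip. After it, $\bs\equiv\vz$ is
the unique solution, and $\vf=\gamma\vb$. If instead $\det(\vb_t,A\vb_t)=0$,
take a unit eigenvector $\mathbf v$ of $A$ orthogonal to $\vb_t$, with
eigenvalue $a$. Then $\mathbf v^{\top}\dot\vs=-\nu a\,\mathbf v^{\top}\vs$, so
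$|\mathbf v^{\top}\vs|$ cannot grow from zero. Thus $\vs$ stays on a line and
$\vf$ in a plane.

(b) The first press gives $u=u_+$. For $u$ near $u_+$ we have
$r\ge r_1(u)\ge1-L|u-u_+|$, so \eqref{eq:u} gives $\dot u\le L\nu|u-u_+|$.
Likewise, near $u_-$ we have $r\le r_2(u)\le1+L|u-u_-|$ and
$\dot u\ge-L\nu|u-u_-|$. Since $\nu$ is locally bounded during contact,
Gronwall's inequality keeps $u$ in $[u_-,u_+]$. Hence $\vf\in\W$.

The second trial in Theorem~\ref{th:control}(a) reaches any force of $\inte\W$
in three strokes. With at most two strokes, $\bs$ remains on the chord $u=u_+$
or on the far arc, so $\vf\notin\inte\W$.

(c) Choose $u_+'>u_+$ and $u_-'<u_-$, arbitrarily close to $u_\pm$, with
$\phi(u_\pm')>0$. Then $r_1(u_+')>1$ and $r_2(u_-')<1$. By \eqref{eq:u}, at
every point of these two chords $\bP_t(0,\cdot)$ points strictly into the
sector $u_-'\le u\le u_+'$. For small $\gamma$ the same holds for
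$\bP_t(\gamma,\cdot)$ near the chords, and all admissible $\bs$ are close to
$E$. The motion starts inside the sector by Lemma~\ref{le:press}, and sticking
does not change $u$. So it never leaves the sector. By compactness,
$\bP(\gamma,\bs)\in\mathcal U$ if $u_\pm'$ are close enough to $u_\pm$ and
$\epsilon$ is small enough.

If $\vc=\vz$, then $\phi=|u\vw|-\mu b_n$. Each factor $|u|/(a_i+u)$ is strictly
decreasing on $(-a_1,0)$, so $\phi$ changes sign at $u_-$.
\end{proof}

To measure the wedge, let its \emph{aperture} $\varrho$ be the largest number
such that $\{|\vf_t|\le\varrho\mu f_n\}\subset\W$. It is the fraction of the
friction limit that can be commanded in every tangential direction. Let
$\kappa:=a_2/a_1$.

\begin{cor}[Aperture]\label{co:aperture}
Under Assumption~\ref{as:1} and \eqref{eq:cond},
\begin{equation}
0<\varrho\le\frac{\kappa-1}{\sqrt{(\kappa-1)^2+4\kappa(1-\chi)^2}}<1 .
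\label{eq:aperture}
\end{equation}
If $\vc=\vz$, the bound equals $(\kappa-1)/(\kappa+1)$. For every $\mu$ and
every such $Z$ with $\kappa>1$, it is the supremum of $\varrho$ over the
actuator directions $J$.
\end{cor}
\begin{proof}
Let $\vd=\pm\vw_\pm/|\vw_\pm|$. The plane of the corresponding face of $\W$
contains $\vf_\pm$, which is parallel to $\col(\mu\vd,1)$. It also contains
$\vb-\vf_\pm$, which is parallel to $\col(A\vd,\vc^{\top}\vd)$. It therefore
meets $\{f_n=1\}$ in the line through $\mu\vd$ with direction
$A\vd-\mu(\vc^{\top}\vd)\vd$. This line is at distance $\mu\sin\vartheta_\pm$
from the axis, where
\begin{equation}
\tan\vartheta_\pm=\frac{|\det(\vd,A\vd)|}{\vd^{\top}A\vd-\mu\vc^{\top}\vd},
\qquad\text{so that}\qquad \varrho=\min_\pm\sin\vartheta_\pm .
\label{eq:angle}
\end{equation}
The denominator is at least $(1-\chi)\vd^{\top}A\vd$. If $\vd$ makes the angle
$\varphi$ with the eigenvector of $a_1$, the classical bound on the turning
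angle of a positive matrix \cite{Gustafson68} reads
\[
\frac{|\det(\vd,A\vd)|}{\vd^{\top}A\vd}
=\frac{(\kappa-1)|\tan\varphi|}{1+\kappa\tan^2\varphi}
\le\frac{\kappa-1}{2\sqrt\kappa}.
\]
This gives the upper bound, and $\varrho>0$ because the normal lies in
$\inte\W$.

For sharpness, let $\vc=\vz$ and $J=\col(\vd_*,J_n)$, where the unit vector
$\vd_*$ has $\tan\varphi=\kappa^{-1/2}$. Then $\vb=\col(A\vd_*,zJ_n)$, and
\eqref{eq:cond} holds for small $J_n>0$. The zeros $u_\pm$ solve
$|u\vw(u)|=\mu zJ_n$. As $J_n\to0$ they tend to $0$, so $\vw_\pm\to\vd_*$ and
both angles tend to the maximum.
\end{proof}

\begin{rem}
Flexibility is essential here. The surface in \cite{deCos23} is tangentially
isotropic, so a rigid arm has $\kappa=1$ and falls under
Theorem~\ref{th:reach}(a). For $\vc=\vz$, an aperture $1-\varepsilon$ requires
$\kappa\ge2/\varepsilon-1$, and any larger $\kappa$ suffices with a suitable
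$J$.
\end{rem}

We now return to the condition $N\ge S_p$. We call the regulation of
$\vf_r\in\inte\F$ \emph{asymptotically stable} if, from all states $(\bg,\vs)$
close enough to one with $\vf=\vf_r$, the force stays arbitrarily close to
$\vf_r$ and converges to it.

\begin{thm}[Actuator count]\label{th:count}
Let Assumption~\ref{as:1} hold.
\begin{itemize}
\item[(a)] If $N<S_p$, no controller achieves asymptotically stable regulation,
in either model. If $N=S_p$ and $J$ is invertible, some controller achieves it
in the linearised model.
\item[(b)] In the linearised model, suppose that $N=S_p-1$ and that the range
of $ZJ$ is a hyperplane meeting $\F$ only at $\vz$. Then every force in $\F$ is
reachable in two strokes. If $N<S_p-1$, no arm reaches all of $\inte\F$.
\end{itemize}
\end{thm}
\begin{proof}
(a) While $\vf$ stays in $\inte\F$, the point $\vs$ is constant. If in addition
$\vf\to\vf_r$, then $\col(\vs,0)=\vp_s(\bg,\vf_r)$ for some $\bg$. This follows
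from the closedness of the range of $J$ in the linearised model, and from
compactness in the nonlinear one. Since $J_n\neq0$, the equation
$s_n(\bg,\vf_r)=0$ defines a manifold of dimension $N-1<S_p-1$. The possible
values of $\vs$ thus form a null set, and cannot fill a neighbourhood. For
invertible $J$, the law $\dot\bg=J^{-1}(\vf_r-\vf)$ gives
$\dot\vf=Z(\vf_r-\vf)$ near $\vf_r$.

(b) Let $\lambda$ be a linear form whose kernel is the range of $ZJ$, signed to
be positive on $\F\setminus\{\vz\}$. Press along a direction $\mathbf v$ with
$J_n\mathbf v>0$. Then $ZJ\mathbf v\notin\F$, and by Lemma~\ref{le:press} the
force runs along a ray of $\F$. Stop when $\lambda(\vf)=\lambda(\vf_r)$. Now
$\vf_r-\vf=ZJ\Delta\bg$ for some $\Delta\bg$. For $\vf_r\ne\vz$, the segment
from $\vf$ to $\vf_r$ lies in $\F\setminus\{\vz\}$. So sticking is a solution
for the stroke $\Delta\bg$, and it is the only one by Lemma~\ref{le:wp}.

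The last claim is trivial for $N=0$. For $N=1$ and $S_p=3$ it follows from
Theorem~\ref{th:reach} and $\varrho<1$.
\end{proof}

\section{Analytical validation results}

The following arms show that the hypotheses can be met with a single flexible
joint. Gravity is neglected, and the spring constant is that of the prototype
in \cite{deCos23}, $K=0.8$~Nm/rad. The surface has
$K_e=\operatorname{diag}(400,400,1000)$~N/m and $\mu=1/3$.

\subsection{Single-actuator scenario (open set of forces)}

Take an actuated revolute joint with $J=\col(16,7,2)$~cm. It is followed by an
elastic hinge whose axis is parallel to the normal, with
$J_{p,\delta}=\col(10,0,0)$~cm. In SI units,
\[
A=\operatorname{diag}(200/3,\,400),\qquad \vc=\vz,\qquad \kappa=6,\qquad
\vb=\col(32/3,\,28,\,20),
\]
so Assumption~\ref{as:1} and \eqref{eq:cond} hold. Substitution in $\phi$ gives
$u_+=200/3$ and $u_-=-25$, with slip directions $(4,3)/5$ and $-(24,7)/25$.
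Hence
\[
\W=\Big\{\vf\in\F:\ 9f_1-2f_2\le2f_n,\quad 4f_2-7f_1\le\tfrac{28}{15}f_n\Big\}.
\]
By \eqref{eq:angle}, $\varrho=6/\sqrt{85}\approx0.65$, against the bound
$5/7\approx0.71$. An arm with only two joints, one of them passive, thus
commands all three force components.

As an illustration, consider a purely normal force of $2$~N in the linearised
model. Numerical quadrature of the slipping phase \eqref{eq:far} gives strokes
ending at $\gamma\approx0.20$, $0.08$ and $0.10$~rad. The normal force peaks at
about $3.9$~N.

\subsection{Two-actuator scenario (whole friction cone)}

Add a second motor in series with the elastic hinge. The new column of $ZJ$ is
parallel to $\col(1,0,0)$, so the range of $ZJ$ is the plane $5f_2=7f_n$. Since
$7/5>\mu$, this plane meets $\F$ only at the origin, and
Theorem~\ref{th:count}(b) gives the whole cone. The planar analogue needs one
motor. With $J=\col(16,2)$~cm, $J_{p,\delta}=\col(10,0)$~cm and
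$K_e=\operatorname{diag}(400,1000)$~N/m, we have $b_t/b_n=8/15>\mu$, and the
same theorem applies.

\section{Conclusions}

Under pseudo-static Coulomb contact without jamming, the design condition
$N\ge S_p$ of \cite{deCos23} cannot be improved if asymptotic stability is
required. It can be improved if the force only has to be reached and held. In
the linearised spatial model, two suitably placed actuators give the whole
friction cone. One gives the wedge \eqref{eq:wedge}, whose interior is attained
without knowledge of the stiffnesses or the friction coefficient. For small
forces the same strategy converges in the nonlinear model.

The price is that the tip slips and the force may overshoot. The wedge depends
on the unknown parameters, although it always contains the normal direction. We
have also assumed exact measurements and neglected inertia. Dynamic frictional
solutions can depart from pseudo-static ones even under slow loading
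\cite{Cho99}, so the behaviour with inertia, and on hardware, remains to be
established.

\begin{thebibliography}{99}

\bibitem{deCos23} C.~R. de Cos, J.~\'A. Acosta, Unified force and motion
adaptive-integral control of flexible robot manipulators, arXiv:2309.10199
(2023).

\bibitem{deCos20} C.~R. de Cos, J.~\'A. Acosta, A. Ollero, Adaptive integral
inverse kinematics control for lightweight compliant manipulators, IEEE Robot.
Autom. Lett. 5 (2020).

\bibitem{Siciliano01} B. Siciliano, L. Villani, An inverse kinematics algorithm
for interaction control of a flexible arm with a compliant surface, Control
Eng. Pract. 9 (2001) 191--198.

\bibitem{Mindlin53} R.~D. Mindlin, H. Deresiewicz, Elastic spheres in contact
under varying oblique forces, J. Appl. Mech. 20 (1953) 327--344.

\bibitem{Klarbring90} A. Klarbring, Examples of non-uniqueness and
non-existence of solutions to quasistatic contact problems with friction,
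Ingenieur-Archiv 60 (1990) 529--541.

\bibitem{Cho99} H. Cho, J.~R. Barber, Stability of the three-dimensional
Coulomb friction law, Proc. R. Soc. Lond. A 455 (1999) 839--861.

\bibitem{Odhner13} L.~U. Odhner et al., A compliant, underactuated hand for
robust manipulation, arXiv:1301.4394 (2013).

\bibitem{Haas18} M. Haas-Heger, G. Iyengar, M. Ciocarlie, Passive reaction
analysis for grasp stability, arXiv:1801.06558 (2018).

\bibitem{Colombo21} G. Colombo, P. Gidoni, On the optimal control of
rate-independent soft crawlers, J. Math. Pures Appl. 146 (2021) 127--157.

\bibitem{Shi19} J. Shi, K.~M. Lynch, In-hand sliding regrasp with
spring-sliding compliance, arXiv:1909.10034 (2019).

\bibitem{Skorokhod61} A.~V. Skorokhod, Stochastic equations for diffusion
processes in a bounded region, Theory Probab. Appl. 6 (1961) 264--274.

\bibitem{Arimoto84} S. Arimoto, S. Kawamura, F. Miyazaki, Bettering operation
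of robots by learning, J. Robotic Syst. 1 (1984) 123--140.

\bibitem{Hartman} P. Hartman, Ordinary Differential Equations, Wiley, 1964,
Chapter IX.

\bibitem{Gustafson68} K. Gustafson, The angle of an operator and positive
operator products, Bull. Amer. Math. Soc. 74 (1968) 488--492.

\end{thebibliography}
\end{document}
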